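# On the explosion breakdown rate of simultaneous M-estimates of location and dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the maximum bias explodes when location and dispersion are estimated jointly from two equations. We assume that the scores are bounded, continuous and have the usual symmetries, that the breakdown point is 1/2, and that the equations have at most one solution at every distribution with a continuous positive density. The central model is symmetric and unimodal, with a failure rate that does not vanish at infinity. We show that the breakdown rate of the location estimate, relative to the median, is finite if and only if the location score is monotone and constant beyond a point $A$, while the dispersion score is constant up to a point $m>A$. The rate is then $(m+A)/(m-A)$. If the location score is not monotone, both maximum biases grow at least as fast as $(1-2\epsilon)^{-1/2}$. The Cauchy likelihood equations attain this order. For the normal model we also find the best efficiency in this class under bounds on the sensitivity and the breakdown rate.

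## 1. Introduction

Let the data come from a distribution in the contamination neighborhood

$$V_\epsilon=\{(1-\epsilon)F_0+\epsilon H:\ H \text{ arbitrary}\}.$$

All our estimates are equivariant, so we take the location and dispersion of $F_0$ to be 0 and 1. A simultaneous M-estimate $(T,S)$ is a solution $(t,s)\in\mathbb R\times(0,\infty)$ of

$$E_F\,\psi\Big(\frac{X-t}{s}\Big)=0,\qquad E_F\,\chi\Big(\frac{X-t}{s}\Big)=0. \tag{1}$$

Let $\Theta(\epsilon)$ be the set of all solutions obtained as $F$ ranges over $V_\epsilon$. The maxbias curves are

$$B_T(\epsilon)=\sup_{\Theta(\epsilon)}|t|,\qquad B_S^+(\epsilon)=\sup_{\Theta(\epsilon)}s,\qquad B_S^-(\epsilon)=\inf_{\Theta(\epsilon)}s.$$

The breakdown point $\epsilon^*$ is the supremum of the $\epsilon$ for which the first two are finite and the third is positive.

Berrendero, Romo and Zamar (1995), hereafter BRZ, compare estimates that share a breakdown point through the limiting ratio of their maxbias curves; see also Berrendero, Mazzi, Romo and Zamar (1998). For $\epsilon^*=1/2$ their breakdown rates are

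$$BR(T)=\lim_{\epsilon\uparrow1/2}\frac{B_T(\epsilon)}{B_0(\epsilon)},\qquad BR^+(S)=\lim_{\epsilon\uparrow1/2}\frac{B_S^+(\epsilon)}{B_0(\epsilon)/a}.$$

Here $B_0(\epsilon)=F_0^{-1}[1/(2-2\epsilon)]$ is the maxbias of the median, $a=F_0^{-1}(3/4)$, and $B_0/a$ is asymptotically equivalent to the explosion bias of the SHORTH (BRZ, Lemma 1).

BRZ treat each of the two parameters separately. A finite rate calls for a dispersion score that is flat near zero, and for a monotone location score that is ultimately constant. They leave simultaneous estimates aside on the grounds of poor robustness. We ask which systems (1) have a finite breakdown rate, and what happens to the others. The following example shows that the answer depends on how the two scores fit together.

**Example 1.** Let $F_0=\Phi$. Let $\psi_A(x)=\max\{-1,\min(x/A,1)\}$. Let $\chi_0$ be even, equal to $-1$ on $[0,0.4]$, linear on $[0.4,M]$, and equal to 1 beyond $M\approx0.967$, the value for which $E_\Phi\chi_0(X)=0$. Consider the pairs $(\psi_{0.2},\chi_0)$ and $(\psi_{0.4},\chi_0)$, and the Cauchy likelihood pair

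$$\psi_C(x)=\frac{2cx}{x^2+c^2},\qquad \chi_C(x)=\frac{x^2-c^2}{x^2+c^2},\qquad c\approx0.61.$$

All three have breakdown point 1/2 and a unique solution at every distribution with a continuous positive density. The first has $BR(T)=3$, so its bias grows like $\sqrt{\log[1/(1-2\epsilon)]}$. The second also meets both conditions of BRZ, but its bias grows like $(1-2\epsilon)^{-1}$. For the third, $B_T(\epsilon)\sim\frac12(1-2\epsilon)^{-1/2}$.

Earlier work on (1) concerns uniqueness, breakdown points and bias at fixed $\epsilon$. Huber (1964) introduced these estimates. For monotone scores, Huber (1981, Chapter 6) gives the breakdown point and Scholz's sufficient condition for uniqueness. Maronna, Martin and Yohai (2006, Chapter 3) record the breakdown point $\min\{1/2,a/(A+a)\}$ for $\psi_A$ with a simultaneous MAD. Martin and Zamar (1993) study the minimax bias of the dispersion component. For Cauchy and $t$ likelihoods, uniqueness is treated by Copas (1975), Kent and Tyler (1991) and Dudley, Sidenko and Wang (2009), and breakdown by Dümbgen and Tyler (2005). To our knowledge the explosion rates have not been classified. We assume neither monotonicity nor a likelihood.

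Section 2 determines the shape of the scores. Sections 3 and 4 give the rates for monotone and nonmonotone location scores. Section 5 deals with efficiency and Section 6 has some final comments. Proofs are in the Appendix.

## 2. Simultaneous M-estimates with breakdown point 1/2

Let $\mathcal D$ be the class of distributions with a continuous, everywhere positive density. Expectations without a subscript refer to $X\sim F_0$.

**Assumption 1.** $F_0\in\mathcal D$, its density $f_0$ is even and nonincreasing on $[0,\infty)$, and $\liminf_{x\to\infty}f_0(x)/[1-F_0(x)]>0$.

**Assumption 2.** $\psi$ is odd and $\chi$ is even. Both are continuous, have finite limits at infinity, and are not identically zero. Also $E\chi(X)=0$.

**Assumption 3.** For every $F\in\mathcal D$, system (1) has at most one solution.

Assumptions 1 and 2 hold throughout. Assumption 3 is stated where it is needed. It says that the equations alone define the estimate, with no rule for choosing among roots.

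Write $\Gamma=(\psi,\chi)$, and let $K$ be the closed convex hull of the plane curve $\Gamma(\mathbb R)$. We also write

$$\kappa=\frac{\epsilon}{1-\epsilon},\qquad \delta=1-\kappa=\frac{1-2\epsilon}{1-\epsilon}.$$

**Theorem 1.** *Suppose that Assumption 3 holds. Then $\epsilon^*=1/2$ if and only if, after multiplying $\psi$ and $\chi$ by nonzero constants, the following two conditions hold.*

*(a) $\chi$ is nondecreasing on $[0,\infty)$, with $\chi(0)=-1$ and $\chi(\infty)=1$.*

*(b) Let $m=\max\{x\ge0:\chi(x)=-1\}$. Then $\psi$ is nondecreasing on $[0,m]$, and*
$$\psi(x)=W(\chi(x))\qquad\text{for }x\ge m,$$
*where $W:[-1,1]\to[0,1]$ is continuous, even and concave, with $W(0)=1$.*

*In that case there is also a constant $\omega\ge0$ such that*

$$\psi(z)-\psi(y)\ \ge\ -\omega\int_y^z\chi(x)\,dx\qquad\text{for all }y<z. \tag{2}$$

We use this normalization from now on. Conditions (a) and (b) give $K=\{(\xi,u):|u|\le1,\ |\xi|\le W(u)\}$. Thus $K$ is the unit ball of a norm, and $\Gamma$ runs along its boundary. For the Cauchy pair $K$ is a disc. For monotone $\psi$ it is a square, as the next result shows.

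**Corollary 1.** *Suppose that $\psi$ is monotone. Then Assumption 3 holds and $\epsilon^*=1/2$ if and only if, after normalization, $\chi$ satisfies (a), $\psi(\infty)=1$, and*
$$A:=\inf\{x\ge0:\psi(x)=1\}\le m.$$
*Such a system has exactly one solution for every $F\in\mathcal D$.*

REMARK 1. The curves $B_T$ and $B_S^+$ take all roots into account. However, every lower bound proved below is realized by distributions in $V_\epsilon\cap\mathcal D$. Under Assumption 3 our results therefore do not depend on how roots are chosen at other distributions.

## 3. Breakdown rates for monotone scores

### 3.1 Finite rates

We begin with a formula that needs neither monotonicity nor uniqueness. Call a compact interval $[y,z]$ *bent* if $\Gamma([y,z])$ is not contained in any supporting line of $K$.

**Theorem 2.** *Suppose that $K=-K$ and $\Gamma(\mathbb R)\subset\partial K$. Then*

$$BR(T)=\sup\frac{|y+z|}{z-y},\qquad BR^+(S)=\sup\frac{2a}{z-y},$$

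*where the suprema, possibly infinite, are over all bent intervals.*

**Corollary 2.** *For the pairs characterized in Corollary 1,*

$$BR(T)=\frac{m+A}{m-A},\qquad BR^+(S)=\frac{2a}{m-A}.$$

*Both rates are infinite when $A=m$.*

The rates are thus governed by the interval $[A,m]$ on which neither score varies. Continuity and $E\chi(X)=0$ force $m<a$, so $BR(T)>1$ and $BR^+(S)>2$. As $A\to0$ and $m\to a$, the pair approaches the median and the MAD. The rates then approach 1 and 2, in agreement with Theorem 5 of BRZ.

### 3.2 Rates when $A=m$

In this case the explosion depends on the local orders of the scores at the point $A$. Put $M_j(d)=E(X-d)_+^j$.

**Theorem 3.** *Let $F_0=\Phi$, and consider a pair characterized in Corollary 1 with $A=m$. Suppose that, for some positive numbers $p,q,j,k$,*
$$1-\psi(A-u)\sim pu^j,\qquad 1+\chi(A+u)\sim qu^k\qquad(u\downarrow0).$$
*Then $B_T(\epsilon)\sim A\,B_S^+(\epsilon)$ as $\epsilon\uparrow1/2$, and:*

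*(a) If $j=k$, then $B_S^+(\epsilon)\sim[pM_k(d_0)/\delta]^{1/k}$, where $d_0$ solves $pM_k(d)=qM_k(-d)$.*

*(b) If $j<k$, then*
$$B_S^+(\epsilon)\sim(q/\delta)^{1/k}\sqrt{2(1-j/k)\log(1/\delta)}.$$
*If $j>k$, the same holds with $(p,j)$ and $(q,k)$ interchanged.*

The exponent is $1/\max(j,k)$, so monotone scores can produce any positive exponent, however small. Unequal orders add a logarithmic factor, which does not occur for scale estimates of finite local order with known location.

## 4. Breakdown rates for nonmonotone scores

One might expect a redescending location score to slow the explosion. Our main result shows that, when the solution is unique, such a score excludes every rate below a square root.

**Theorem 4.** *Suppose that Assumption 3 holds, $\epsilon^*=1/2$, and $\psi$ is not monotone. Then*

$$\liminf_{\epsilon\uparrow1/2}\sqrt{1-2\epsilon}\;B_T(\epsilon)>0,\qquad \liminf_{\epsilon\uparrow1/2}\sqrt{1-2\epsilon}\;B_S^+(\epsilon)>0.$$

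The reason lies in (2). If $\psi$ decreases anywhere, then $\omega>0$. The curve $\Gamma$ must then keep moving wherever $\chi<0$, and cannot pause at a corner of $K$ as it does on $[A,m]$ in Corollary 2.

Combining Theorem 4 with Corollaries 1 and 2 answers the question of the Introduction.

**Corollary 3.** *Suppose that Assumption 3 holds and $\epsilon^*=1/2$. The following are equivalent:*

*(i) $BR(T)<\infty$;*

*(ii) $BR^+(S)<\infty$;*

*(iii) $\psi$ is monotone and $A<m$.*

Theorem 4 covers every system of likelihood equations that satisfies our assumptions and has $\epsilon^*=1/2$. Indeed, if $\chi(x)$ is proportional to $x\psi(x)-1$ and is bounded, then $\psi(\infty)=0$, so $\psi$ is not monotone.

For smooth $K$ the order in Theorem 4 is exact, and the constants can be computed.

**Theorem 5.** *Suppose that (a) and (b) of Theorem 1 hold. Suppose also that the norm $N$ with unit ball $K$ is twice continuously differentiable away from the origin, and that $\Gamma$ is continuously differentiable with $x\Gamma'(x)\to0$ as $x\to\infty$. Put $\zeta(y)=\Gamma'(y)^{\top}N''(\Gamma(y))\Gamma'(y)$. Then, as $\epsilon\uparrow1/2$,*

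$$(1-2\epsilon)B_T(\epsilon)^2\to\frac{EX^2}{4}\sup_y y^2\zeta(y),\qquad (1-2\epsilon)B_S^+(\epsilon)^2\to\frac{EX^2}{4}\sup_y\zeta(y).$$

**Example 1 (continued).** The first two pairs are covered by Corollary 2 and Theorem 3(a). For the Cauchy pair, (1) reads $E_F[(X-z)/(X-\bar z)]=0$ with $z=t+ics$. This equation has exactly one solution in the upper half-plane for every atomless $F$, namely the conformal barycenter of Douady and Earle (1986). Here $W(u)=\sqrt{1-u^2}$ and $\zeta(y)=4c^2/(c^2+y^2)^2$. At the normal model, therefore,

$$B_T(\epsilon)\sim\frac{1}{2\sqrt{1-2\epsilon}},\qquad B_S^+(\epsilon)\sim\frac{1}{c\sqrt{1-2\epsilon}}.$$

So the exponent in Theorem 4 cannot be improved.

REMARK 2. Theorem 4 fails without Assumption 3. In the pair $(\psi_{0.2},\chi_0)$, let the location score fall linearly from 1 at $x=2$ to 0 at $x=3$, and vanish afterwards. The set $K$ is still the square, and the last step of the proof of Theorem 1 gives $\epsilon^*=1/2$. Theorem 2 gives $BR(T)=\max\{3,(2+M)/(2-M)\}=3$. By Theorem 4, this system has more than one root at some $F\in\mathcal D$.

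## 5. Efficiency under bounds on the sensitivity and the breakdown rate

BRZ end by proposing that efficiency be maximized under both of these bounds. Corollary 3 lets us do this for the location component in the present class.

Let $F_0=\Phi$. By symmetry, the influence function of $T$ is $I=\psi/E[X\psi(X)]$ (Huber, 1981, Chapter 6). Its sensitivity is $\gamma^*=\sup|I|$ and its efficiency is $1/EI(X)^2$.

Given $1<R<\infty$ and $\sqrt{\pi/2}<\gamma\le\infty$, define

$$A_R=a\,\frac{R-1}{R+1},\qquad g(x)=\begin{cases}x,&0\le x\le A_R,\\[2pt] \varphi(A_R)/[1-\Phi(A_R)],&x>A_R.\end{cases}$$

Let $I_*=\min(\lambda g,\gamma)$, where $\lambda>0$ is chosen so that $E[\,|X|\,I_*(|X|)]=1$.

**Theorem 6.** *Let $F_0=\Phi$. Among pairs satisfying Assumption 3 with $\epsilon^*=1/2$, $BR(T)\le R$ and $\gamma^*\le\gamma$, the supremum of the efficiency of $T$ is $1/EI_*(|X|)^2$. For $\gamma=\infty$ this equals*

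$$2\Phi(A_R)-1-2A_R\varphi(A_R)+\frac{2\varphi(A_R)^2}{1-\Phi(A_R)}.$$

| $R$ | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $A_R$ | 0.135 | 0.225 | 0.337 | 0.450 | 0.552 |
| Efficiency (%) | 70.1 | 73.9 | 78.2 | 81.9 | 84.9 |

*Table 1. Supremum of the normal efficiency of $T$ subject to $BR(T)\le R$, with $\gamma=\infty$.*

For comparison, Theorem 7 of BRZ gives $BR\le1+A/a$ when the SHORTH is used as a preliminary dispersion estimate. A location score that becomes constant at $A=a$ then has rate at most 2. In a simultaneous system the rate tends to infinity as $A$ approaches $a$.

## 6. Concluding remarks

In the class studied here, a unique solution, a nonmonotone location score and a finite breakdown rate cannot be had together. Any two of them can, as the first pair of Example 1, the Cauchy pair and Remark 2 show.

Our results are limited to continuous scores and $\epsilon^*=1/2$. They do not apply to estimates that select one of several roots by a global criterion, such as S-estimates. For $\epsilon^*<1/2$ the set $K$ need not be symmetric, and we have no corresponding classification.

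## Appendix. Proofs

Write $\Lambda(t,s)=(\Lambda_1,\Lambda_2)=E\,\Gamma((X-t)/s)$. The symbols $C,c_1,c_2,\dots$ denote positive constants that do not depend on $\epsilon$.

Two ideas below have close precedents. For Fermat–Weber points, Comăneci and Plastria (2023) relate the breakdown point to the asymmetry of a convex body, and bounded displacement to its flat faces. The use of symmetric distributions to produce multiple roots appears in Freedman and Diaconis (1982).

**Lemma 1.** *(a) Let $V:\mathbb R\to\mathbb R^n$ be bounded and continuous. Every interior point of the closed convex hull of $V(\mathbb R)$ equals $E_FV(X)$ for some $F\in\mathcal D$. Hence, if $E_FV(X)\ne0$ for all $F\in\mathcal D$, some nonzero linear functional is nonnegative on $V(\mathbb R)$.*

*(b) The origin is interior to $K$, and for $0<\epsilon<1$,*

$$\{\Lambda\in-\kappa\operatorname{int}K\}\ \subset\ \Theta(\epsilon)\ \subset\ \{\Lambda\in-\kappa K\}. \tag{3}$$

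*Each point of the first set solves (1) for some $F\in V_\epsilon\cap\mathcal D$.*

**Proof.** (a) The means $E_FV(X)$, $F\in\mathcal D$, form a convex set. Normal laws with small variance show that its closure is the closed convex hull of $V(\mathbb R)$. A convex set in $\mathbb R^n$ has the same interior as its closure. The last claim follows by separation.

(b) If the origin were not interior, a nontrivial combination $\alpha\psi+\beta\chi$ would be nonnegative. It has mean zero under $F_0$, so it would vanish identically. Its odd and even parts would then vanish, contrary to Assumption 2. Finally, for $F=(1-\epsilon)F_0+\epsilon H$, system (1) reads $\Lambda(t,s)=-\kappa E_H\Gamma((X-t)/s)$. Now apply (a). ∎

**Proof of Theorem 1.** In Steps 1–5 we suppose that $\epsilon^*=1/2$.

*Step 1: points excluded by the breakdown point.* We have $\Lambda(-ys,s)\to\Gamma(y)$ as $s\to\infty$, and $\Lambda(0,s)\to(0,\chi(\infty))$ as $s\to0$. A point of $-\operatorname{int}K$ belongs to $-\kappa\operatorname{int}K$ for some $\kappa<1$. Hence (3) gives

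$$\Gamma(y)\notin-\operatorname{int}K\quad(y\in\mathbb R),\qquad (0,\chi(\infty))\notin-\operatorname{int}K. \tag{4}$$

In particular $\chi(0)\ne0$, and we normalize so that $\chi(0)=-1$.

*Step 2: condition (a).* For symmetric $F$, put $h_F(s)=E_F\chi(X/s)$. Each zero of $h_F$ gives a solution $(0,s)$. If $F\in\mathcal D$, then $h_F(s)\to-1$ as $s\to\infty$, so Assumption 3 rules out

$$h_F(s')<0<h_F(s)\quad\text{with }s'<s. \tag{5}$$

By weak approximation, (5) is also impossible for finitely supported symmetric laws on $[-\infty,\infty]$.

Since $E\chi(X)=0$, there is a $y>0$ with $\chi(y)>0$. Put a small mass at 0 and the rest at $\pm y$. Then $h_F(1)>0$, and $\chi(\infty)\le0$ would give $h_F(0+)<0$. Therefore $\chi(\infty)>0$.

Next suppose that $0<y<y'$ and $\chi(y)>\chi(y')$. Choose masses $p_0\ge0$ at 0, $p_1>0$ at $\pm y$ and $p_2\ge0$ at $\pm\infty$, with

$$-p_0+p_1\frac{\chi(y)+\chi(y')}{2}+p_2\chi(\infty)=0.$$

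Then (5) holds with $s=1$ and $s'=y/y'$, which is impossible. So $\chi$ is nondecreasing on $[0,\infty)$.

The set $K$ is symmetric about the vertical axis and contains the origin in its interior. Hence the open segment from $(0,-1)$ to $(0,\chi(\infty))$ lies in $\operatorname{int}K$. By (4), this segment contains neither $(0,1)$ nor $(0,-\chi(\infty))$. Thus $\chi(\infty)=1$.

*Step 3: the function $W$.* Write $K=\{(\xi,u):|u|\le1,\ |\xi|\le W(u)\}$. The function $W$ is concave and continuous on $[-1,1]$, and positive on $(-1,1)$. Whenever $|\chi(x)|<1$, (4) gives

$$W(-\chi(x))\le|\psi(x)|\le W(\chi(x)).$$

Since $\chi$ takes every value in $(-1,1)$, $W$ is even and both inequalities are equalities.

The set $\{x>0:|\chi(x)|<1\}$ is an interval $(m,x_1)$, with $x_1\le\infty$, on which $\psi$ does not vanish. Normalize $\psi$ so that it is positive there and $W(0)=1$. Then $\psi=W(\chi)$ on the closure of this interval. With $w=W(1)$, we also have $|\psi|\le w$ wherever $|\chi|=1$.

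*Step 4: inequality (2).* For $h>0$ consider the even function

$$V(x)=\big(\psi(x+h)-\psi(x-h),\ \chi(x+h)+\chi(x-h)\big).$$

If $E_FV(X)=0$ for some $F\in\mathcal D$, we may take $F$ symmetric. Then both $(h,1)$ and $(-h,1)$ solve (1). By Assumption 3 and Lemma 1(a), there is therefore a pair $(\alpha,\beta)\ne0$ with

$$\alpha[\psi(x+h)-\psi(x-h)]+\beta[\chi(x+h)+\chi(x-h)]\ge0\quad\text{for all }x. \tag{6}$$

Letting $x\to\infty$ gives $\beta\ge0$.

Fix $x_0>m$ with $\chi(x_0)<0$, and integrate (6) over $[-x_0,x_0]$. As $h\to0$, the first bracket integrates to $4h\psi(x_0)(1+o(1))$, which is positive. The second integrates to $2\int_{-x_0}^{x_0}\chi+o(1)$, which is negative. Thus, for small $h$, $\alpha>0$ and $\beta/(\alpha h)$ is bounded.

Take a sequence $h\to0$ along which $\beta/(\alpha h)\to\omega$. Divide (6) by $2\alpha h$, integrate over $[y,z]$ and pass to the limit. This gives (2). In particular, $\psi$ is nondecreasing on $[0,m]$.

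*Step 5: the region where $\chi=1$.* To complete (b), we must show that $\psi=w$ on $[x_1,\infty)$ when $x_1<\infty$. Suppose not. Then $w>0$, and $m>0$ because $\psi(m)=w$. Let $b\in(0,m]$ be the first positive point at which $\psi=w$. Let $x_2$ be the largest number such that $\psi=w$ on $[x_1,x_2]$. There are points $z>x_2$, arbitrarily close to $x_2$, with $\psi(z)<w$.

For small $\eta\ge0$, let $L_\eta$ be the increasing affine map with

$$L_\eta(x_2)=z,\qquad L_\eta(-m)=-m+\eta.$$

The point $x_3=L_0^{-1}(b)$ is smaller than $b$, and tends to $b$ as $z\to x_2$. Fix $z$ so that $x_3>0$ and $0<\psi(x_3)<w$.

Now take $\eta>0$ small, write $L=L_\eta$, and put

$$V(x)=(\psi(x),\psi(Lx),\chi(x),\chi(Lx)).$$

A distribution with $E_FV(X)=0$ gives two solutions of (1). So some nonzero linear functional $\ell$ is nonnegative on $V(\mathbb R)$. It is then nonnegative at $e=(0,0,1,1)=[V(\infty)+V(-\infty)]/2$, and hence at the three vectors

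$$V(-m)+V(x_2),\qquad V(-m)+e,\qquad V(L^{-1}b)+e.$$

The last two coordinates of each are zero. As $\eta\to0$, their first two coordinates tend to

$$(0,\psi(z)-w),\qquad(-w,-w),\qquad(\psi(x_3),w).$$

The origin is interior to the triangle with these vertices, and this remains true for small $\eta$. It follows that $\ell$ involves only the last two coordinates.

Since $\ell$ is nonnegative at both $e$ and $V(-m)$, the function $\ell(V(x))$ is a nonzero multiple of $\chi(x)-\chi(Lx)$. This difference is positive at $x=L^{-1}(-m)<-m$. It is negative at $x=m$, because $Lm>m$. This contradiction proves (b).

*Step 6: the converse.* Under (a) and (b), $K=-K$, and both $\Gamma(\mathbb R)$ and the segment joining $\Gamma(-\infty)$ to $\Gamma(\infty)$ lie in $\partial K$. Suppose that $(t_n,s_n)$ leaves every compact subset of $\mathbb R\times(0,\infty)$. Along a subsequence, the law of $(X-t_n)/s_n$ converges on $[-\infty,\infty]$ to a point mass or to a law supported by $\{-\infty,\infty\}$. Hence $\Lambda(t_n,s_n)$ approaches $\partial K$.

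By (3), $\Theta(\epsilon)$ is relatively compact when $\kappa<1$, and is the whole parameter space when $\kappa>1$. So $\epsilon^*=1/2$. This step does not use Assumption 3. ∎

**Proof of Corollary 1.** Suppose that (a) and (b) hold and that $\psi$ is monotone. Then $\psi$ equals its maximum value 1 from the first positive zero of $\chi$ onwards. Thus $W\equiv1$ and $A\le m$.

Conversely, the stated conditions give (a) and (b) with $W\equiv1$, so $\epsilon^*=1/2$ by Step 6. It remains to prove uniqueness and existence.

Suppose that there are two solutions at some $F\in\mathcal D$. After standardizing by one of them, we have $E_F\Gamma(X)=E_F\Gamma(LX)=0$ for an increasing affine map $L$ other than the identity. Interchanging the solutions if necessary leaves two cases.

- Suppose $Lm\le m$ and $L(-m)\le-m$. Then $Lx<x$ on $(-m,m)$. Since $A\le m$, we have $\psi(Lx)\le\psi(x)$ everywhere, with strict inequality at the smallest zero of $\psi$.
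- Suppose $Lm<m$ and $L(-m)>-m$. Then $L$ maps $[-m,m]$ into itself, and $|Lx|<|x|$ elsewhere. So $\chi(Lx)\le\chi(x)$ everywhere, with strict inequality at the smallest positive zero of $\chi$.

Both cases contradict the equality of the expectations, since the scores are continuous and the density is positive.

For existence, the first equation of (1) has a unique root $t(s)$, which is continuous in $s$. The function $E_F\chi((X-t(s))/s)$ tends to 1 as $s\to0$. As $s\to\infty$, every limit point $y\in[-\infty,\infty]$ of $-t(s)/s$ satisfies $\psi(y)=0$, so $|y|<m$. The same function therefore tends to $-1$, and it has a zero. ∎

**Proof of Theorem 2.** Note that $1-F_0(B_0)=\delta/2$, and put $B_1=F_0^{-1}(1-\delta/8)$. The failure rate condition in Assumption 1 gives, for small $\delta$,

$$B_1-B_0\le C,\qquad f_0(B_0)\ge c_1\delta.$$

In particular $B_1/B_0\to1$. Let $\mathcal L$ be the compact set of linear functionals whose maximum on $K$ is 1.

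Take $(t,s)\in\Theta(\epsilon)$, and put $y=(-B_1-t)/s$ and $z=(B_1-t)/s$. If $\ell(\Gamma)=1$ on $[y,z]$ for some $\ell\in\mathcal L$, then

$$\ell(\Lambda)\ge1-2P(|X|>B_1)=1-\delta/2>\kappa,$$

contrary to (3). So $[y,z]$ is bent. Since $|t|=B_1|y+z|/(z-y)$ and $s=2B_1/(z-y)$, both upper bounds follow.

Conversely, fix a bent interval $[y,z]$. By continuity and compactness, $\int_y^z[1-\ell(\Gamma(x))]\,dx\ge c_2$ for all $\ell\in\mathcal L$. Take $s=2B_0/(z-y)$ and $t=-B_0(y+z)/(z-y)$. The map $x\mapsto(x-t)/s$ sends $[-B_0,B_0]$ onto $[y,z]$, so

$$1-\ell(\Lambda)\ge c_2\,s f_0(B_0)\ge c_1c_2\,s\,\delta\qquad(\ell\in\mathcal L).$$

As $s\to\infty$, the right side eventually exceeds $\delta$. Then $\Lambda\in\kappa\operatorname{int}K$, and $(t,s)\in\Theta(\epsilon)$. This gives both lower bounds. ∎

**Proof of Corollary 2.** Here $K=[-1,1]^2$. An interval is bent exactly when it lies in none of $(-\infty,-A]$, $[-m,m]$ and $[A,\infty)$. Up to reflection, this means $y<A$ and $z>m$. Both suprema in Theorem 2 are approached as $y\uparrow A$ and $z\downarrow m$. ∎

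**Proof of Theorem 3.** By symmetry take $t\ge0$. Put $d=t-As$, so that $(X-t)/s=-A+(X-d)/s$. By (3), membership in $\Theta(\epsilon)$ requires $1+\Lambda_i\ge\delta$ for $i=1,2$. It is guaranteed if $\delta<1+\Lambda_i<2-\delta$ for $i=1,2$.

Since $A=m$ and $t\ge0$,

$$1+\Lambda_1\le2\Phi(-d),\qquad 1+\Lambda_2\le2P(|X-t|>As)\le4\Phi(d).$$

Hence, on this half of $\Theta(\epsilon)$ and for small $\delta$,

$$|d|\le C\sqrt{\log(1/\delta)}. \tag{7}$$

In particular, $B_T=AB_S^++O(\sqrt{\log(1/\delta)})$.

Fix $0<\eta<1/\max(j,k)$. Uniformly over $s\ge\delta^{-\eta}$ and $d$ satisfying (7), with any fixed $C$,

$$1+\Lambda_1\sim ps^{-j}M_j(d),\qquad 1+\Lambda_2\sim qs^{-k}M_k(-d). \tag{8}$$

Indeed, on $\{|X|\le\sqrt s\}$ the quantity $(X-d)/s$ tends to zero uniformly, and the local expansions apply. The complementary event contributes less than any power of $1/s$, while the right sides of (8) exceed a fixed power of $1/s$.

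Define

$$s_*=\max_d\ \min\Big\{[pM_j(d)/\delta]^{1/j},\ [qM_k(-d)/\delta]^{1/k}\Big\}.$$

The first term decreases in $d$ and the second increases, so the maximum is attained at their crossing point $d_*$. Taking $d=0$ shows that $s_*\ge c_1\delta^{-1/\max(j,k)}$. It follows that $M_j(d_*)\ge\delta/p$ and $M_k(-d_*)\ge\delta/q$ for small $\delta$. So $d_*$ satisfies (7) for some $C$.

By (7) and (8), $B_S^+\le(1+o(1))s_*$. Conversely, fix $r\in(0,1)$ and take $d=d_*$ and $s=rs_*$. Then $1+\Lambda_1\sim r^{-j}\delta$ and $1+\Lambda_2\sim r^{-k}\delta$, so this point eventually belongs to $\Theta(\epsilon)$. Thus $B_S^+\sim s_*$ and $B_T\sim As_*$.

If $j=k$, then $d_*=d_0$, which proves (a). If $j<k$, the crossing equation is

$$pM_j(d_*)=\delta^{1-j/k}[qM_k(-d_*)]^{j/k},$$

which forces $d_*\to\infty$. As $d\to\infty$, we have $\log M_j(d)\sim-d^2/2$ and $M_k(-d)\sim d^k$. Therefore $d_*^2\sim2(1-j/k)\log(1/\delta)$ and $s_*\sim(q/\delta)^{1/k}d_*$. For $j>k$, replace $d$ by $-d$. ∎

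**Proof of Theorem 4.** Since $\psi$ is not monotone, $\omega>0$ in (2), and $W$ is not constant.

*Step 1: $W$ is not affine on $[-1,0]$.* Otherwise $W(u)=1-\beta|u|$ with $\beta>0$. Let $x_*$ be the largest zero of $\chi$. For $x>x_*$, (2) gives

$$\beta\chi(x)=\psi(x_*)-\psi(x)\le\omega\int_{x_*}^x\chi\le\omega(x-x_*)\chi(x).$$

This is false for $x$ close to $x_*$.

Let $W'$ denote the right derivative. We can now choose $0<y_1<y_2$ with $\chi(y_i)\in(-1,0)$ and $W'(\chi(y_1))>W'(\chi(y_2))$. Let $J\subset(0,\infty)$ be a compact interval with $[y_1,y_2]$ in its interior and $\chi(J)\subset(-1,0)$.

*Step 2: a lower bound on the speed.* By (2), the difference quotients of $\psi$ on $J$ are bounded below by a positive constant. Also $\psi=W(\chi)$ on $J$, and $W$ is Lipschitz on $\chi(J)$. Hence

$$\chi(z)-\chi(y)\ge c_1(z-y)\qquad(y<z\text{ in }J). \tag{9}$$

*Step 3: a gap in Jensen's inequality.* For small $h>0$, cover $[y_1,y_2]$ by at most $(y_2-y_1)/h$ consecutive intervals of length $2h$. On one of them, say $[y-h,y+h]$,

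$$D:=W'(\chi(y-h))-W'(\chi(y+h))\ge c_2h.$$

For $h$ small, $[y-3h,y+3h]\subset J$. Take $s=1/h$ and $t=-y/h$, and write $U=(X-t)/s=y+hX$. As $h\to0$, $\Lambda-\Gamma(y)\to0$ uniformly. So $\Lambda_1>0$, and $\Lambda_2$ stays in a compact subset of $(-1,0)$.

The function

$$G(u)=W(\Lambda_2)+W'(\Lambda_2)(u-\Lambda_2)-W(u)$$

is convex and nonnegative on $[-1,1]$. Since $\psi\le W(\chi)$ everywhere,

$$W(\Lambda_2)-\Lambda_1\ge E\,G(\chi(U)).$$

The right derivative of $G$ increases by $D$ between $\chi(y-h)$ and $\chi(y+h)$. So either $G'(\chi(y+h))\ge D/2$ or $G'(\chi(y-h))\le-D/2$. In the first case, convexity and (9) give $G(\chi(U))\ge c_1Dh/2$ when $2\le X\le3$. In the second case the same bound holds when $-3\le X\le-2$. In either case,

$$W(\Lambda_2)-\Lambda_1\ge c_3h^2. \tag{10}$$

*Step 4: conclusion.* Since $W$ is bounded and locally Lipschitz on $(-1,1)$, for small $\delta$ and $h$ we have

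$$|\Lambda_2|<\kappa,\qquad \kappa W(\Lambda_2/\kappa)\ge W(\Lambda_2)-C\delta.$$

Choose $h=(2C\delta/c_3)^{1/2}$. By (10), $0<\Lambda_1<\kappa W(\Lambda_2/\kappa)$. Thus $\Lambda\in\kappa\operatorname{int}K=-\kappa\operatorname{int}K$, and $(t,s)\in\Theta(\epsilon)$. We conclude that $B_S^+\ge1/h$ and $B_T\ge(\min J)/h$. Since $\delta\sim2(1-2\epsilon)$, the theorem follows. ∎

**Proof of Theorem 5.** Put $\rho=(t^2+s^2)^{1/2}$, $y=-t/s$ and $U=y+X/s$. We claim that

$$1-N(\Lambda(t,s))=\frac{EX^2}{2s^2}\,\zeta(y)+o(\rho^{-2})\qquad(\rho\to\infty). \tag{11}$$

First, $|\Gamma(U)-\Gamma(y)|\le C|X|/\rho$. For $|X|\le\rho/2$ this follows from $|\Gamma'(x)|\le C/(1+|x|)$. For $|X|>\rho/2$ it follows from the boundedness of $\Gamma$.

It suffices to prove (11) along sequences for which $y$ converges to some $y_*\in[-\infty,\infty]$. Let $u_*$ be the limit of $(1+y^2)^{1/2}\Gamma'(y)$, which is zero if $y_*$ is infinite. Then $\rho[\Gamma(U)-\Gamma(y)]\to Xu_*$ pointwise. Since $EX=0$, dominated convergence gives

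$$\rho[\Gamma(U)-\Lambda]\to Xu_*,\qquad \rho\,|\Gamma(U)-\Lambda|\le C(1+|X|).$$

Because $N(\Gamma(U))=1$,

$$1-N(\Lambda)=E\big[N(\Gamma(U))-N(\Lambda)-N'(\Lambda)(\Gamma(U)-\Lambda)\big].$$

The norm $N$ is Lipschitz, and twice continuously differentiable near $\partial K$. So for large $\rho$ the integrand is bounded by $C|\Gamma(U)-\Lambda|^2$. Assumption 1 gives $EX^2<\infty$. Taylor's formula and dominated convergence now yield

$$\rho^2[1-N(\Lambda)]\to\tfrac12EX^2\;u_*^{\top}N''(\Gamma(y_*))u_*,$$

which is (11).

By (3), points of $\Theta(\epsilon)$ satisfy $\delta\le1-N(\Lambda)$. Multiplying (11) by $s^2$ and by $t^2$ gives

$$\limsup\delta\,(B_S^+)^2\le\tfrac12EX^2\sup_y\zeta(y),\qquad \limsup\delta\,B_T^2\le\tfrac12EX^2\sup_y y^2\zeta(y).$$

Points with bounded $\rho$ do not affect these limits.

For the reverse inequalities, fix $y$ with $\zeta(y)>0$ and $r\in(0,1)$. Take $s^2=rEX^2\zeta(y)/(2\delta)$ and $t=-ys$. By (11), eventually $1-N(\Lambda)>\delta$, so $(t,s)\in\Theta(\epsilon)$. Let $r\to1$, take the supremum over $y$, and use $\delta\sim2(1-2\epsilon)$. ∎

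**Proof of Theorem 6.** We use the truncation argument of Hampel (1974). Put $Y=|X|$. The constant $\lambda$ exists because $E[Y\min(\lambda g(Y),\gamma)]$ increases continuously from 0 to $\gamma\sqrt{2/\pi}>1$.

By Corollaries 2 and 3, an eligible $\psi$ is monotone, with $A\le m(R-1)/(R+1)<A_R$. Its influence function is therefore constant on $(A_R,\infty)$, is at most $\gamma$, and satisfies $E[YI(Y)]=1$. The last identity gives

$$EI(Y)^2=E[I(Y)-\lambda Y]^2+2\lambda-\lambda^2.$$

On $(A_R,\infty)$ we have $g=E[Y\mid Y>A_R]$. Hence $I_*$ minimizes the expectation on the right among functions that are at most $\gamma$ and constant on $(A_R,\infty)$. So $EI(Y)^2\ge EI_*(Y)^2$.

To approach this bound, choose continuous, odd, nondecreasing functions $\psi_n$ that first reach their maximum 1 at points $A_n<A_R$. Choose them so that on $(0,\infty)$ they are at least $I_*/I_*(\infty)$ and converge to it almost everywhere. Their sensitivities are $1/E[Y\psi_n(Y)]\le I_*(\infty)\le\gamma$.

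Pick $m_n\in(A_n,a)$ with $(m_n+A_n)/(m_n-A_n)\le R$. Let $\chi_n$ equal $-1$ on $[0,m_n]$ and then rise linearly to 1, with the slope chosen so that $E\chi_n(X)=0$. By Corollaries 1 and 2, the pairs $(\psi_n,\chi_n)$ are eligible. Their efficiencies tend to $1/EI_*(Y)^2$.

For $\gamma=\infty$, we have $I_*=g/Eg(Y)^2$. The efficiency bound is then $Eg(Y)^2$, which is the displayed expression. ∎
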